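# A sharp extension theorem for total asymptotically strict pseudocontractive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split feasibility algorithms use total asymptotically $k$-strict pseudocontractive mappings defined on a whole Hilbert space. We ask when a self-mapping of a closed convex set extends to such a mapping. Suppose that the set is proper, has nonempty interior, and lies in a space of dimension at least two. We prove that all uniformly Lipschitzian mappings of this kind have extensions of the same kind if and only if $k<1/2$. In that case the least constant that can be guaranteed for the extension is $k/(1-k)$. If $1/2\le k<1$ and the space is separable of dimension at least three, one such mapping has no total asymptotically strict pseudocontractive extension to any larger convex set.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 54C20.

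*Key words and phrases.* Total asymptotically strict pseudocontractive mapping, extension of mappings, Kirszbraun theorem, split feasibility problem, Hilbert space.

## 1. Introduction

Given a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces and closed convex sets $C\subset H_1$, $Q\subset H_2$, the split feasibility problem of Censor and Elfving [4] asks for a point of
$$\Gamma:=\{x\in C: Ax\in Q\}.\tag{1.1}$$
Chang *et al.* [5] and Khan, Abbas and Shehu [7] took $C$ to be the common fixed point set of countably many multi-valued mappings, and $Q$ to be the fixed point set $F(T)$ of a total asymptotically strict pseudocontractive mapping. The terminology is as follows.

**Definition 1.1.** Let $K$ be a nonempty convex subset of a real Hilbert space $H$.

(a) For $0\le k<1$, a mapping $f:K\to H$ is *$k$-strictly pseudocontractive* if
$$\|fx-fy\|^2\le\|x-y\|^2+k\|(x-y)-(fx-fy)\|^2\qquad(x,y\in K).$$

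(b) For $0\le k\le1$, the class $\mathcal T_k(K)$ consists of the mappings $T:K\to K$ such that
$$\|T^nx-T^ny\|^2\le\|x-y\|^2+k\|(x-y)-(T^nx-T^ny)\|^2+\mu_n\phi(\|x-y\|)+\xi_n\tag{1.2}$$
for all $x,y\in K$ and $n\ge1$. Here $\{\mu_n\}$, $\{\xi_n\}$ are nonnegative null sequences and $\phi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\phi(0)=0$, all depending on $T$. For $k<1$, such a $T$ is called *total asymptotically ($k$-)strict pseudocontractive*.

(c) $T$ is *uniformly $L$-Lipschitzian* if every $T^n$, $n\ge1$, is $L$-Lipschitzian.

The exponent $n$ in (1.2) is missing from the printed definition in [7], but is used in the proofs there.

**Definition 1.2.** Let $S$ assign to each point of $H$ a nonempty closed bounded subset of $H$, and put $F(S)=\{p:p\in Sp\}$. We call $S$ *quasi-nonexpansive* if $F(S)\neq\emptyset$ and the Hausdorff distance between $Sx$ and $Sp$ is at most $\|x-p\|$ for $x\in H$, $p\in F(S)$. We call it *demiclosed* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$.

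Consider the following conditions.

1. Each $S_i$, $i\ge1$, is quasi-nonexpansive and demiclosed on $H_1$, $C=\bigcap_iF(S_i)$, and $S_ip=\{p\}$ for $p\in C$.
2. $K\subset H_2$ is closed and convex, and $T\in\mathcal T_k(K)$ is uniformly $L$-Lipschitzian, with $k<1$ and $\phi(t)=O(t^2)$ as $t\to\infty$. Moreover $Q=F(T)$ and $\Gamma\ne\emptyset$.
3. $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\mu_n+\xi_n=o(\alpha_n)$.
4. $\beta_{i,n}\in(0,1)$, $\sum_{i\ge0}\beta_{i,n}=1$, and $\liminf_n\beta_{0,n}\beta_{i,n}>0$ for each $i\ge1$. The step size $\gamma>0$ satisfies $\gamma\|A\|^2<1-k$.

**Theorem 1.1.** [7] *Assume (1)–(4), with $K=H_2$ and $\sum(\mu_n+\xi_n)<\infty$. For any $x_1\in H_1$, the sequence $\{x_n\}$ given by*
$$\begin{cases}u_n=(1-\alpha_n)x_n,\quad y_n=u_n+\gamma A^*(T^n-I)Au_n,\\ x_{n+1}=\beta_{0,n}y_n+\sum_{i\ge1}\beta_{i,n}w_{i,n},\quad w_{i,n}\in S_iy_n,\end{cases}\tag{1.3}$$
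*converges strongly to a point of $\Gamma$.*

Nothing confines $Au_n$ to a prescribed subset of $H_2$, so the scheme calls for an everywhere defined $T$. Asymptotically strict pseudocontractions, however, are usually given as self-mappings of a closed convex set [8, 10].

**Question:** Does a total asymptotically $k$-strict pseudocontractive self-mapping of a closed convex set extend to a total asymptotically strict pseudocontractive mapping of the whole space, and with what constant?

Two cases suggest that there should be an extension with the same constant. For $k=0$ one can take $TP_K$, where $P_K$ is the metric projection. Also, a single mapping $f$ is $k$-strictly pseudocontractive exactly when $kI+(1-k)f$ is nonexpansive [2], so it extends with the same $k$ by the theorem of Kirszbraun and Valentine [9, 12]. Thus, when $\mu_n=\xi_n=0$, each $T^n$ extends without loss. The difficulty is that the extensions must be the iterates of one mapping.

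The closest earlier results that we know are the composition rules of Bartz, Dao and Phan [1], Giselsson and Moursi [6] and Cegielski [3]. They give the constant $k/(1-k)$ for a $k$-strict pseudocontraction composed with a projection, when $k<1/2$. Theorem 3.2 below is this rule with the error terms added. Such rules concern one particular extension, and give no lower bound for the others.

Our main results supply that lower bound. Call $K$ a *convex body* if it is closed and convex, has nonempty interior, and is not the whole space; it may be unbounded. On every convex body in dimension at least two, continuous extensions cannot in general improve on $k/(1-k)$ when $k<1/2$, and need not exist within the class when $k\ge1/2$ (Theorem 3.3). In separable spaces of dimension at least three, the same holds without continuity and for extensions to any larger convex set (Theorem 3.4). The examples have $\mu_n=\xi_n=0$, so they also belong to the narrower classes of [8, 10].

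Consequently, for $k\ge1/2$, Theorem 1.1 cannot always be applied to a self-mapping of $K$ by extending it. We close by showing that its conclusion nevertheless holds under (1)–(4), with $T^nP_K$ in place of $T^n$.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, $B_r=\{x:\|x\|\le r\}$, and $H_\nu=\{v:\langle v,\nu\rangle\ge0\}$ for a unit vector $\nu$.

**Definition 2.3.** Let $0\le k\le1$. A pair of vectors $(d,d')$ is *$k$-admissible* if $\|d'\|^2\le\|d\|^2+k\|d-d'\|^2$.

With $u=d-d'$, admissibility means $\langle u,d\rangle\ge\frac{1-k}{2}\|u\|^2$. For all $d,d'$ we have
$$\begin{aligned}\|d\|^2-\|kd+(1-k)d'\|^2&=(1-k)\big(\|d\|^2+k\|u\|^2-\|d'\|^2\big)\\&=2(1-k)\Big(\langle u,d\rangle-\tfrac{1-k}{2}\|u\|^2\Big).\end{aligned}\tag{2.1}$$

The first lemma is known (cf. [13]). We include the usual proof, since we need it on a subset.

**Lemma 2.1.** *Let $K$ be closed and convex, $k<1$, and let $T\in\mathcal T_k(K)$ be Lipschitzian. Then $F(T)$ is closed and convex. If $z_j\in K$, $z_j\rightharpoonup z$ and $z_j-Tz_j\to0$, then $Tz=z$.*

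*Proof.* Put $N_n=kI+(1-k)T^n$. By (2.1),
$$\|N_nx-N_ny\|^2\le\|x-y\|^2+\mu_n\phi(\|x-y\|)+\xi_n.$$
If $N_nz\to z$, then $T^nz\to z$, and $Tz=z$ by continuity.

For $z=tp+(1-t)q$ with $p,q\in F(T)$ and $t\in[0,1]$,
$$\|N_nz-z\|^2=t\|N_nz-p\|^2+(1-t)\|N_nz-q\|^2-t(1-t)\|p-q\|^2\le\mu_n\phi(\|p-q\|)+\xi_n.$$
This gives convexity, and closedness follows from continuity.

For the last assertion, fix $n$. As $j\to\infty$ we have $N_nz_j-z_j\to0$, and hence
$$\|N_nz_j-N_nz\|^2=\|z_j-z\|^2+\|z-N_nz\|^2+o(1).$$
Thus $\|z-N_nz\|^2\le\mu_n\phi(\sup_j\|z_j-z\|)+\xi_n$, which tends to $0$. □

A boundary point $q$ of a convex body $K$ is a *contact point* if it lies on a closed ball of positive radius contained in $K$. Let $\nu$ be the unit vector pointing from $q$ to the centre of the ball; we call it the *normal* at $q$. A hyperplane supporting $K$ at $q$ also supports the ball, so $K\subset q+H_\nu$. If $\langle v,\nu\rangle>0$, then $q+\rho v\in K$ for all small $\rho>0$.

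**Lemma 2.2.** *The contact points of a convex body $K$ are dense in $\partial K$.*

*Proof.* Stechkin [11] proved that the points having a nearest point in a given nonempty closed subset of a uniformly convex Banach space are dense. So, arbitrarily near any $q_0\in\partial K$, there is an interior point $x$ of $K$ with a nearest point $q\in\partial K$. Then $q$ is a contact point and $\|q-q_0\|\le2\|x-q_0\|$. □

For the rest of this section fix $0<k<1$, and put
$$c=\frac{1-k}2,\qquad\Lambda=\frac{1+k}{1-k},\qquad\ell(f)=\operatorname{Lip}\big(kI+(1-k)f\big).$$
By (2.1), $f$ is $k$-strictly pseudocontractive if and only if $\ell(f)\le1$. Such an $f$ is $\Lambda$-Lipschitzian. Every nonexpansive $f$ has $\ell(f)\le1$.

Suppose that every segment in a convex domain splits into finitely many closed subsegments, on each of which a mapping has a given Lipschitz bound. By the triangle inequality, the bound then holds on the whole domain. The same applies to bounds on $\ell$. We refer to this as *patching*.

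We also use the standard logarithmic cut-off with centre $q$, radius $r>0$ and parameter $\varepsilon>0$:
$$\chi(x)=\min\Big\{1,\ \varepsilon\Big(\log\frac r{\|x-q\|}\Big)_+\Big\},\qquad\chi(q)=1.$$
It equals $1$ near $q$ and vanishes for $\|x-q\|\ge r$.

**Lemma 2.3.** *Let $q\in K$, and let $f,g:K\to H$ satisfy $\ell(f),\ell(g)\le\lambda<1$ and $f(q)=g(q)$. Then $\ell((1-\chi)f+\chi g)\le\lambda+2\varepsilon$.*

*Proof.* Put $\hat f=kI+(1-k)f$ and $\hat g=kI+(1-k)g$. Let $\|y-q\|\le\|x-q\|$. The increment of $(1-\chi)\hat f+\chi\hat g$ from $y$ to $x$ is
$$(1-\chi(x))(\hat fx-\hat fy)+\chi(x)(\hat gx-\hat gy)+(\chi(x)-\chi(y))(\hat gy-\hat fy).$$
The first two terms together have norm at most $\lambda\|x-y\|$. The last vanishes if $y=q$. Otherwise it is controlled by $\|\hat gy-\hat fy\|\le2\|y-q\|$ and
$$|\chi(x)-\chi(y)|\le\varepsilon\log\frac{\|x-q\|}{\|y-q\|}\le\varepsilon\frac{\|x-y\|}{\|y-q\|}.\qquad\square$$

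The next lemma places countably many local models on the boundary of a convex body.

**Lemma 2.4.** *Let $q_1,q_2,\dots$ be contact points of a convex body $K$, repetitions being allowed, with normals $\nu_j$. Let $\Theta_j:H_{\nu_j}\to H$ be positively homogeneous with $\ell(\pm\Theta_j)<1$. Let $V_j$ be a finite subset of the interior of $H_{\nu_j}$, and let $\eta>0$. Then there are $f:K\to H$ and positive numbers $\rho_j\to0$ such that:*

(i) *$\ell(\pm f)\le1$, $\sup\|f\|\le\eta$, and $f(x)=0$ whenever $d(x,\partial K)\ge1$;*

(ii) *for $v\in V_j$ we have $\|\rho_jv\|\le1$, $q_j+\rho_jv\in K$ and $f(q_j+\rho_jv)=f(q_j)+\rho_j\Theta_j(v)$;*

(iii) *if all $q_j$ equal $q$, then $f(x)$ lies in the closed convex hull of $\{0\}\cup\{\Theta_j(x-q):j\ge1\}$.*

*Proof.* Start with $f_0=0$, for which $\ell(\pm f_0)=k<1$. Suppose that $\ell(\pm f_{j-1})<1$ and that finitely many points have been marked. Define
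$$f_j=(1-\chi_j)f_{j-1}+\chi_j\big(f_{j-1}(q_j)+\Theta_j(\cdot-q_j)\big),$$
where $\chi_j$ is a cut-off centred at $q_j$. By Lemma 2.3, a small parameter gives $\ell(\pm f_j)<1$.

Choose the radius $r_j\le1$ so that $2\Lambda r_j\le2^{-j}\eta$ and $\chi_j$ vanishes at every marked point other than $q_j$. Then $\sup\|f_j-f_{j-1}\|\le2^{-j}\eta$. Since $f_j(q_j)=f_{j-1}(q_j)$, no value at a marked point changes.

Now take $0<\rho_j\le1/j$ so small that $q_j+\rho_jV_j\subset K\cap\{\chi_j=1\}$. Then $f_j$ satisfies (ii) for this $j$. Mark $q_j$ and the points of $q_j+\rho_jV_j$, and continue. The uniform limit $f$ satisfies (i) and (ii). If all $q_j=q$, then $f_j(q)=0$ for every $j$, and (iii) follows by induction. □

We now define the models. For orthonormal vectors $\nu,e$ and $0<b<1/2$, put $c_b=c+\sqrt b$ and
$$\begin{aligned}\lambda_e(v)&=(1-c_bb^2)\langle v,e\rangle-kb\langle v,\nu\rangle,\\ \Phi_{b,e}(v)&=\lambda_e(v)_+\,(b\nu+e)+\lambda_{-e}(v)_+\,(b\nu-e)\qquad(v\in H_\nu).\end{aligned}\tag{2.2}$$
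This mapping bends the boundary line $\mathbb Re$ into a shallow V. On $H_\nu$ we have $\lambda_e+\lambda_{-e}\le0$, so at most one of its two terms is nonzero.

**Lemma 2.5.** *There is $b_0=b_0(k)\in(0,1/2)$ such that $\ell(\pm\Phi_{b,e})<1$ for $0<b\le b_0$. If $\nu,e,e'$ are orthonormal, then also $\ell(\pm(\Phi_{b,e}-\Phi_{b,e'}))<1$ for these $b$.*

*Proof.* Let $M_ev=\lambda_e(v)(b\nu+e)$. The half-space $H_\nu$ is a finite union of closed convex cones on which the mappings in question are linear. Up to sign changes and an exchange of $e,e'$, each linear piece $M$ is one of
$$0,\qquad-M_e,\qquad M_e,\qquad M_e-M_{e'}.$$
By patching, it suffices to prove $\|kI+(1-k)M\|<1$. For $M=0$ the norm is $k$. For $M=-M_e$ it tends to $\max\{k,|2k-1|\}<1$ as $b\to0$, because $M_e$ tends to the orthogonal projection onto $\mathbb Re$.

In the remaining cases write $M=M_e-M'$. Put $P=0$ if $M'=0$, and let $P$ be the orthogonal projection onto $\mathbb Re'$ if $M'=M_{e'}$. Decompose an arbitrary $v\in H$ as $v=s\nu+te+v'$ with $v'\perp\nu,e$, and set
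$$\tau=bt,\qquad m=ks+c_b\tau,\qquad N^2=s^2+\tau^2+\|v'\|^2.$$
The implied constants below depend only on $k$. We have
$$M_ev=(\tau-b^2m)\nu+(t-bm)e,\qquad M'v\perp e,\qquad\|M'v-Pv'\|=O(bN).$$
Hence
$$u:=v-Mv=(s-\tau)\nu+bm\,e+v'+Pv'+\omega,$$
where $\omega\perp e$ and $\|\omega\|=O(bN)$. As $\omega\perp e$, the coordinate $t$ does not enter $\langle\omega,v\rangle$ as a factor. Therefore
$$\begin{aligned}\langle u,v\rangle&=(s-\tau)s+m\tau+\|v'\|^2+\|Pv'\|^2+O(bN^2),\\ \|u\|^2&=(s-\tau)^2+\|v'\|^2+3\|Pv'\|^2+O(bN^2).\end{aligned}$$
Since $k-1+2c=0$, the terms in $s\tau$ cancel in the following difference:
$$\langle u,v\rangle-c\|u\|^2=(1-c)s^2+\sqrt b\,\tau^2+(1-c)\|v'-Pv'\|^2+2k\|Pv'\|^2+O(bN^2).$$
For small $b$ this is at least $\frac12\sqrt b\,N^2\ge\frac12b^{5/2}\|v\|^2$. Now (2.1) gives $\|kI+(1-k)M\|<1$. □

Put
$$V(b,e)=\{b\nu+b^{-1}e,\ b\nu-b^{-1}e\},\qquad v_b=(b-k)\nu.$$
For $b<k$ the point $v_b$ lies outside $H_\nu$. The last lemma restricts the value $w$ that an extension of $\Phi_{b,e}$ can take there.

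**Lemma 2.6.** *Let $0\le k'\le1$ and $k'<k/(1-k)$. There is $b_1=b_1(k,k')>0$ with the following property. If $0<b\le b_1$ and $w\in H$ satisfies $\langle w,\nu\rangle\le|\langle w,e\rangle|$, then for some $v\in V(b,e)$ the pair $(v-v_b,\ \Phi_{b,e}(v)-w)$ is not $k'$-admissible.*

*Proof.* Replacing $e$ by $-e$ if necessary, assume that $\langle w,e\rangle=-\theta\le0$. Take $v=b\nu+b^{-1}e$, and put
$$c^*=c_b+kb,\qquad a=1-c^*b^2,\qquad\sigma_0=a-k.$$
For small $b$ we have $\sigma_0>0$ and $\Phi_{b,e}(v)=a\nu+ab^{-1}e$. Let $d=v-v_b=k\nu+b^{-1}e$ and $u=d-\Phi_{b,e}(v)+w$. Then
$$\langle u,e\rangle=c^*b-\theta,\qquad\sigma:=-\langle u,\nu\rangle=\sigma_0-\langle w,\nu\rangle\ge\sigma_0-\theta.$$
If the pair is $k'$-admissible, then $\langle u,d\rangle\ge\frac{1-k'}2\sigma^2$, that is,
$$\psi(\sigma):=\tfrac{1-k'}2\sigma^2+k\sigma\le c^*-\theta/b.$$
The function $\psi$ is convex and $0\le\psi'(\sigma_0)\le a\le1$, so $\psi(\sigma)\ge\psi(\sigma_0)-\theta$. Since $b<1$, it follows that $\psi(\sigma_0)\le c^*$. This inequality no longer involves $w$. It is false for small $b$, because
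$$\lim_{b\to0}\big(\psi(\sigma_0)-c^*\big)=\frac{1-k}2\big(k-k'(1-k)\big)>0.\qquad\square$$

## 3. Main results

We begin with the upper bound, which is the composition rule of [1, 3, 6] in the present setting.

**Theorem 3.2.** *Let $K\subset H$ be nonempty, closed and convex, let $0\le k\le1/2$, and let $T\in\mathcal T_k(K)$. Then the extension $TP_K$ belongs to $\mathcal T_{k/(1-k)}(H)$, with the same $\mu_n,\xi_n,\phi$ and the same fixed points. It is uniformly $L$-Lipschitzian if $T$ is.*

*Proof.* We have $(TP_K)^n=T^nP_K$, and $TP_K$ takes its values in $K$. This gives the assertions on $L$ and on fixed points. Put $d=x-y$, $d'=P_Kx-P_Ky$ and $d''=T^nP_Kx-T^nP_Ky$. Firm nonexpansiveness of $P_K$ and convexity of $\|\cdot\|^2$ give
$$\|d'\|^2\le\|d\|^2-\|d-d'\|^2,\qquad k\|d'-d''\|^2\le\|d-d'\|^2+\frac k{1-k}\|d-d''\|^2.$$
Insert these inequalities and $\phi(\|d'\|)\le\phi(\|d\|)$ into (1.2), written for $P_Kx$ and $P_Ky$. □

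In the next two theorems, $K$ is a convex body and $0<k<1$. The classes $\mathcal T_{k'}$ and strict pseudocontractivity are preserved under conjugation by translations and dilations. In the proofs we may therefore assume that
$$B_{5+3\Lambda}\subset K.\tag{3.1}$$
Both proofs use $J=2P_{B_1}-P_{B_2}$. It maps $H$ onto $B_1$, fixes $B_1$ pointwise, and vanishes for $\|x\|\ge2$. On $B_2$ it equals the nonexpansive mapping $2P_{B_1}-I$. Hence $J$ is nonexpansive by patching.

**Theorem 3.3.** *Let $\dim H\ge2$, let $K\subset H$ be a convex body, and let $0<k<1$. There is $T:K\to K$ with $T^3=T^2$, all of whose iterates are $k$-strictly pseudocontractive, with the following property. If $0\le k'\le1$ and $T$ has a continuous extension in $\mathcal T_{k'}(H)$, then $k'\ge k/(1-k)$.*

*Proof.* Fix a contact point $q$ with normal $\nu$, and a unit vector $e\perp\nu$. We shall force the orbits that start near $q$ to end in a cone to which Lemma 2.6 applies.

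**Step 1: the mapping on $B_4$.** Choose $\delta>0$ with $\max\{k,|2k-1|\}+\delta<1$, and define
$$W=\{w:\langle w,\nu\rangle\le\delta|\langle w,e\rangle|\},\qquad Rw=w-\big(\langle w,\nu\rangle-\delta|\langle w,e\rangle|\big)_+\nu.$$
Then $R$ retracts $H$ onto the cone $W$, and $\|Rw\|\le\|w\|$.

Put $p=3\nu$ and $g_0(x)=R(p-x)$. This mapping is affine on each of four closed convex sets covering $H$. Each linear part is either $-I$ or within $\delta$ of $-P_{\nu^\perp}$ in operator norm. Thus $\ell(g_0)<1$.

Apply Lemma 2.3 to $0$ and $g_0$, with centre $p$, radius $1$ and a small parameter. We obtain $g=\chi g_0$ with $\ell(g)\le1$ and $\sup\|g\|\le1$, vanishing for $\|x-p\|\ge1$. Set $G=J+g$. Patching gives $\ell(G)\le1$. The mapping $G$ retracts $H$ onto $B_1$ and vanishes for $\|x\|\ge4$. For some $\eta\in(0,1/2)$,
$$G(p-w)=Rw\qquad(\|w\|\le2\eta).\tag{3.2}$$

**Step 2: the mapping on $K$.** Choose $b_j\to0$ with $0<b_j\le\min\{b_0,\delta\}$. By Lemma 2.5 we may apply Lemma 2.4 with this $\eta$ and
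$$q_j=q,\qquad\Theta_j=\Phi_{b_j,e},\qquad V_j=V(b_j,e).$$
Let $f$ and $\{\rho_j\}$ be the result. By (iii), $f(q)=0$.

We also have $f(K)\subset W$. Indeed, fix $x\in K$ and choose $e_x\in\{e,-e\}$ with $\langle x-q,e_x\rangle\ge0$. Each $\Theta_j(x-q)$ is a nonnegative multiple of $b_j\nu+e_x$. It therefore lies in the closed half-space $\{w:\langle w,\nu\rangle\le\delta\langle w,e_x\rangle\}\subset W$, and by (iii) so does $f(x)$.

The mapping $h(x)=\Lambda^{-1}(\|x\|-4)\nu$ is $\Lambda^{-1}$-Lipschitzian. For $x\in K$ define
$$Tx=\begin{cases}Gx,&\|x\|\le4,\\ h(x),&4\le\|x\|\le4+3\Lambda,\\ p-f(x),&\|x\|\ge4+3\Lambda.\end{cases}$$
The formulas agree on the two spheres, since $f$ vanishes on $B_{4+3\Lambda}$ by (3.1). Patching gives $\ell(T)\le1$. Moreover $T(K)\subset B_4\subset K$, so $T^2=GT$.

By (3.2) and $f(K)\subset W$, the mapping $T^2$ equals $G$, $G\circ h$ and $f$ on the three regions, respectively. Since $G$ is $\Lambda$-Lipschitzian, $G\circ h$ is nonexpansive. Hence $\ell(T^2)\le1$. Finally, $T^2(K)\subset B_1$ and $T$ fixes $B_1$ pointwise, so $T^n=T^2$ for $n\ge2$.

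**Step 3: extensions.** Suppose that $\tilde T\in\mathcal T_{k'}(H)$ is a continuous extension with $k'<k/(1-k)$. Put $x_j=q+\rho_jv_{b_j}$. Then $x_j\to q$, so $\tilde Tx_j\to Tq=p$. For large $j$, (3.2) gives $\tilde T^2x_j\in W\cap B_1$. Thus there is $w_j\in W$ with
$$\tilde T^nx_j=\rho_jw_j\qquad(n\ge2).$$
For $v\in V_j$, the point $q+\rho_jv$ lies in the third region, and hence
$$\tilde T^n(q+\rho_jv)=\rho_j\Phi_{b_j,e}(v)\qquad(n\ge2).$$
Apply (1.2) for $\tilde T$ to these two points, let $n\to\infty$, and divide by $\rho_j^2$. We find that $(v-v_{b_j},\ \Phi_{b_j,e}(v)-w_j)$ is $k'$-admissible for both $v\in V_j$. Since $w_j\in W$ and $\delta<1$, this contradicts Lemma 2.6 for large $j$. □

With one more dimension, an oscillation of period two can take the place of continuity, and the obstruction can be made dense in the boundary.

**Theorem 3.4.** *Let $H$ be separable with $\dim H\ge3$, let $K\subset H$ be a convex body, and let $0<k<1$. There is $T:K\to K$ with $T^3=T$ and exactly one fixed point, all of whose iterates are $k$-strictly pseudocontractive, with the following property. Let $K'\supsetneq K$ be any convex subset of $H$, and let $\tilde T\in\mathcal T_{k'}(K')$ extend $T$. Assume that $k'<1$, or that $k'=1$ and $\tilde T$ is continuous. Then $k'\ge k/(1-k)$.*

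*Proof.* **Step 1: the mapping.** By Lemma 2.2 and separability, there is a sequence $\{q_j\}$ of contact points that is dense in $\partial K$ and takes each of its values infinitely often. Complete each normal $\nu_j$ to an orthonormal triple $\nu_j,e_j,e_j'$. Choose $b_j\to0$ with $0<b_j\le b_0$. Apply Lemmas 2.5 and 2.4 with $\eta=1/2$ and
$$\Theta_j=\Phi_{b_j,e_j}-\Phi_{b_j,e_j'},\qquad V_j=V(b_j,e_j)\cup V(b_j,e_j'),$$
all formed with the normal $\nu_j$. By (2.2),
$$\Theta_j=\Phi_{b_j,e_j}\ \text{ on }V(b_j,e_j),\qquad-\Theta_j=\Phi_{b_j,e_j'}\ \text{ on }V(b_j,e_j').\tag{3.3}$$

Let $E=J+f$. It equals $J$ on $B_2$ and $f$ on $K\cap\{\|x\|\ge2\}$. Thus $E$ retracts $K$ onto $B_1$, and $\ell(\pm E)\le1$ by patching. Put $T=-E$. Then
$$T^n=(-1)^nE\quad(n\ge1),\qquad F(T)=\{0\}.$$

**Step 2: orbits of an extension.** Let $K'$ and $\tilde T$ be as in the statement, and suppose that $k'<k/(1-k)$. For $x\in K'\setminus K$, the half-open segment $[0,x)$ lies in the interior of $K'$ and meets $\partial K$. So the interior of $K'$ contains a point $q$ that equals $q_j$ for infinitely many $j$. We consider only these indices. The points $x_j=q+\rho_j(b_j-k)\nu_j$ tend to $q$, and lie in $K'$ for large $j$.

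For large $j$, the orbit of $x_j$ enters $B_1$. If $\tilde T$ is continuous, this follows from $\|Tq\|\le1/2$. If $k'<1$, then (1.2) and (2.1) give
$$\limsup_{n\to\infty}\|\tilde T^nx_j-T^nq\|\le\frac{1+k'}{1-k'}\|x_j-q\|<\frac12$$
for large $j$, while $\|T^nq\|\le1/2$ for all $n\ge1$.

On $B_1$ we have $\tilde T=-I$. Hence there is $w_j\in H$ such that
$$\tilde T^nx_j=(-1)^n\big(f(q)+\rho_jw_j\big)\quad\text{for all large }n.$$

**Step 3: the contradiction.** For $v\in V_j$, Lemma 2.4(ii) gives
$$\tilde T^n(q+\rho_jv)=(-1)^n\big(f(q)+\rho_j\Theta_j(v)\big).$$
Apply (1.2) to $q+\rho_jv$ and $x_j$. Letting $n\to\infty$ through the even and then the odd integers, we see that the pairs
$$\big(v-(b_j-k)\nu_j,\ \pm(\Theta_j(v)-w_j)\big),\qquad v\in V_j,$$
are $k'$-admissible for both signs.

Take $j$ so large that Lemma 2.6 applies to $b=b_j$. If $\langle w_j,\nu_j\rangle\le0$, the plus sign and (3.3) contradict that lemma for $e_j$ and $w_j$. If $\langle w_j,\nu_j\rangle>0$, the minus sign and (3.3) contradict it for $e_j'$ and $-w_j$. □

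**Corollary 3.5.** *Let $K$ be a convex body in a real Hilbert space $H$ with $\dim H\ge2$, and let $0\le k<1$.*

(a) *For $0\le k'\le1$, every uniformly Lipschitzian member of $\mathcal T_k(K)$ has a uniformly Lipschitzian extension in $\mathcal T_{k'}(H)$ if and only if $k'\ge k/(1-k)$.*

(b) *Every such mapping has a uniformly Lipschitzian total asymptotically strict pseudocontractive extension to $H$ if and only if $k<1/2$.*

(c) *If $H$ is separable, $\dim H\ge3$ and $k\ge1/2$, some such mapping has no total asymptotically strict pseudocontractive extension to any larger convex subset of $H$.*

*Proof.* The classes $\mathcal T_{k'}$ increase with $k'$, and $k/(1-k)<1$ exactly when $k<1/2$. Thus Theorem 3.2 gives the positive assertions, including the case $k=0$. The mappings in Theorems 3.3 and 3.4 are uniformly $\Lambda$-Lipschitzian and give the negative ones. □

We return to the split feasibility problem. The obstruction above concerns arbitrary pairs of points. When one of the two points is a fixed point, $TP_K$ keeps the constant $k$. Together with Lemma 2.1, this is enough for the iteration. The basic estimates in the next proof follow [7].

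**Theorem 3.6.** *Assume (1)–(4). For any $x_1\in H_1$, the sequence generated by (1.3), with $T^nP_K$ in place of $T^n$, converges strongly to the point of least norm in $\Gamma$.*

*Proof.* By (1), $p\in C$ if and only if $\|w-p\|\le\|x-p\|$ for all $i$, all $x$ and all $w\in S_ix$ (for the converse take $x=p$). So $C$ is an intersection of closed half-spaces. By Lemma 2.1, $\Gamma$ is closed and convex. Put
$$x^*=P_\Gamma0,\qquad a_n=\|x_n-x^*\|^2,\qquad z_n=P_KAu_n,\qquad r_n=T^nz_n-Au_n,$$
and $\varepsilon_n=\mu_n\phi(\|Au_n-Ax^*\|)+\xi_n$. Since $T^nz_n\in K$,
$$\|Au_n-z_n\|^2+\|z_n-T^nz_n\|^2\le\|r_n\|^2.\tag{3.4}$$
Hence (1.2) yields
$$\|T^nz_n-Ax^*\|^2\le\|Au_n-Ax^*\|^2+k\|r_n\|^2+\varepsilon_n,$$
that is, $2\langle r_n,Au_n-Ax^*\rangle\le-(1-k)\|r_n\|^2+\varepsilon_n$.

Expand $\|y_n-x^*\|^2$, and then use $\|w_{i,n}-x^*\|\le\|y_n-x^*\|$ in the identity for the squared norm of a convex combination. This gives
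$$a_{n+1}\le\|u_n-x^*\|^2-D_n+\gamma\varepsilon_n,\tag{3.5}$$
where
$$D_n=\gamma(1-k-\gamma\|A\|^2)\|r_n\|^2+\beta_{0,n}\sum_{i\ge1}\beta_{i,n}\|y_n-w_{i,n}\|^2.$$

For large $n$, conditions (2) and (3) give $\gamma\varepsilon_n\le\frac{\alpha_n}2(1+\|u_n-x^*\|^2)$. Also $\|u_n-x^*\|^2\le(1-\alpha_n)a_n+\alpha_n\|x^*\|^2$. Thus
$$a_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)a_n+\frac{\alpha_n}2\big(1+3\|x^*\|^2\big).$$
So $\{x_n\}$ is bounded and $\varepsilon_n=o(\alpha_n)$. From (3.5) we now obtain
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\sigma_n-D_n,\qquad\sigma_n=-2\langle x^*,u_n-x^*\rangle+\gamma\varepsilon_n/\alpha_n,\tag{3.6}$$
with $\{\sigma_n\}$ bounded.

Fix $\eta>0$. We claim that
$$\alpha_n\sigma_n\le\alpha_n\eta+\tfrac14(D_{n-1}+D_n)\quad\text{for all large }n.\tag{3.7}$$
Otherwise there is a subsequence along which $\sigma_n>\eta$, $D_{n-1}+D_n\to0$ and $u_n\rightharpoonup u$ for some $u$. The limits that follow are taken along it.

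We have $\|x_n-y_{n-1}\|^2\le D_{n-1}/\beta_{0,n-1}\to0$ and $r_{n-1}\to0$. Hence $u_n-u_{n-1}\to0$ and $z_n-z_{n-1}\to0$. By (3.4) and the uniform Lipschitz condition, $T^nz_n-z_n\to0$ and $T^{n-1}z_n-z_n\to0$. Therefore
$$\|Tz_n-z_n\|\le L\|z_n-T^{n-1}z_n\|+\|T^nz_n-z_n\|\to0.$$
Since $z_n\rightharpoonup Au$ by (3.4), Lemma 2.1 gives $Au\in Q$. Moreover $y_n\rightharpoonup u$, and $y_n-w_{i,n}\to0$ for each $i$ by (4), so $u\in C$. Thus $u\in\Gamma$ and $\sigma_n\to-2\langle x^*,u-x^*\rangle\le0$. This contradiction proves (3.7).

Put $s_n=a_n+\frac12D_{n-1}$. By (3.6) and (3.7), $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\eta$ for all large $n$, since eventually $\alpha_n\le1/2$. As $\sum\alpha_n=\infty$, it follows that $\limsup a_n\le\eta$. Since $\eta$ is arbitrary, $x_n\to x^*$. □

**Remark 3.1.** The assumption $\dim H\ge2$ in Theorem 3.3 is necessary. On the real line, in the notation of the proof of Theorem 3.2, $d'=td$ for some $t\in[0,1]$. The convex function $t\mapsto t^2d^2+k(td-d'')^2$ is largest at an endpoint of $[0,1]$. Considering both endpoints shows that $TP_K\in\mathcal T_k(\mathbb R)$ for every $k<1$, with $\mu_n$ and $\xi_n$ divided by $1-k$. We have not determined the best constant for domains with empty interior, or for discontinuous extensions in the plane.
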